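\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\cone}{cone}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Fl}{\mathbb F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Rigidity of Moreau's decomposition: one cone suffices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study pairs of metric projections whose sum is the identity of $\R^n$, each taken with respect to a smooth, positively curved, possibly asymmetric norm. Our main result states that for $n\ge3$ and for most cones $\K$, in the sense of Baire category, every such pair having $\K$ as one of its ranges is Moreau's decomposition for some inner product. If the norms are real analytic, then they are themselves Euclidean. We also prove that the decomposition must be Euclidean for all cones over simple or simplicial polytopes when $n\ge5$, and for all symmetric cones other than the Lorentz cones and $\R^3_+$. These restrictions are sharp. In contrast, any two smooth positively curved cones with trivial intersection and with sum $\R^n$ are the ranges of such a pair.
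\end{abstract}

\section{Introduction}

By Moreau's theorem \cite{Moreau}, the Euclidean projections onto a closed convex cone and onto its polar add up to the identity. The theorem has two ingredients, a cone and an inner product, and the known converses recover the first. Soltan \cite{Soltan} proved that two Euclidean projections with sum $I$ have mutually polar cones as their ranges. N\'emeth and N\'emeth \cite{NN} considered the projection $P_\K^\varphi$ onto a closed convex set generated by a differentiable strongly quasiconvex function, and proved that $I-P_\K^\varphi$ is a retraction exactly when $\K$ is a cone. They asked when this retraction can be described as a projection onto some kind of polar cone. Here we take up this question and show that, as a rule, the identity
\begin{equation}\label{sum}
P_\K^\varphi+P_\Lc^\psi=I
\end{equation}
recovers the inner product as well.

Earlier results on non-Euclidean norms are of two kinds. The decomposition can be extended to Banach spaces by means of the duality mapping \cite{PR,CR}, but one summand then ceases to be a metric projection. Alternatively, a condition can be imposed on all cones at once: in a uniformly convex and uniformly smooth space of dimension at least three, $I-P_\K$ has convex range for every closed convex cone only if the norm comes from an inner product \cite{Nemeth25}; see also \cite{NNker}. We assume \eqref{sum} for \emph{one} cone.

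Call $\K$ rigid if every decomposition \eqref{sum} with smooth positively curved norms is Moreau's decomposition for some inner product. Our main result, Theorem~\ref{main}, says that most cones in dimension at least three are rigid, and that each of these cones characterizes the Euclidean norms among the analytic ones. Theorem~\ref{faces} establishes rigidity for the cones most often met in optimization: generic polyhedral cones, orthants, semidefinite and copositive cones, and products of Lorentz cones, apart from small dimensions. For these cones the norms need not be Euclidean, although the decomposition is. The last part of the note shows that the exceptions are real. In particular, rigidity fails completely for cones with smooth positively curved boundary (Theorem~\ref{round}).

\section{Terminology}

We work in $\R^n$ with the standard inner product. The polar of a closed convex cone $\K$ is $\K^\circ=\{\nu:\ip{\nu}{k}\le0,\ \forall k\in\K\}$. The cone is \emph{proper} if it is pointed and has interior points. By a \emph{face} we always mean an exposed face $\K\cap\nu^\perp$, $\nu\in\K^\circ$; a \emph{proper face} is one different from $\K$. A vector is \emph{exposed} if it generates a one-dimensional face. By Straszewicz's theorem \cite{Schneider}, every extreme vector of a proper cone is a limit of exposed vectors. We write $x\parallel y$ if $x$ is a positive multiple of $y$.

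We measure the distance of two cones by the Hausdorff distance of their intersections with the unit ball. The proper cones then form an open subset of a compact metric space, and so a Baire space. A property holds for \emph{most} proper cones if it fails only on a meagre set; see \cite{Gruber} for this tradition in convexity. A proper cone is \emph{round} if its compact cross-sections have $C^\infty$ boundary of positive curvature. Round cones are dense \cite{Schneider}.

A \emph{Minkowski norm} is a positively homogeneous function $\varphi$ which, away from $0$, is positive and $C^\infty$, with the Hessian of $\varphi^2$ positive definite. It need not be even. It is \emph{Euclidean} if $\varphi^2$ is a quadratic form. The \emph{duality mapping} $J_\varphi=\nabla(\varphi^2/2)$ is a positively homogeneous homeomorphism of $\R^n$. Its inverse is $J_{\varphi^\circ}$, where $\varphi^\circ$ is the dual Minkowski norm. For $x\ne0$ we have $DJ_\varphi(x)x=J_\varphi x$ and $\ip{J_\varphi x}{x}=\varphi(x)^2$.

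For a nonempty closed convex set $\K$, let $P_\K^\varphi x$ be the minimizer of $\varphi(x-\cdot)$ on $\K$. If $\K$ is a cone and $k\in\K$, then by \cite[Theorem 5]{FN}
\begin{equation}\label{opt}
k=P_\K^\varphi x\iff J_\varphi(x-k)\in\K^\circ\cap k^\perp .
\end{equation}

\section{Moreau pairs: definition and examples}

\begin{definition}
Let $\varphi,\psi$ be Minkowski norms and let $\K,\Lc$ be nonempty closed convex sets. The mappings $P=P_\K^\varphi$ and $R=P_\Lc^\psi$ form a \emph{Moreau pair} if $P+R=I$. The pair is \emph{Euclidean} if $P$ and $R$ are the metric projections onto two mutually polar cones for some inner product. A cone $\K$ is \emph{rigid} if every Moreau pair with $P\R^n=\K$ is Euclidean.
\end{definition}

\begin{example}\label{lattice}
If $\varphi$ is invariant under changes of sign of the coordinates, then the $\varphi$-projections onto $\R^n_+$ and $-\R^n_+$ are $x^+$ and $-x^-$. They form a Euclidean Moreau pair, whether or not $\varphi$ is Euclidean.
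\end{example}

\section{Properties of Moreau pairs}

In this section and the next, $(P,R)$ is a Moreau pair. For $k\in\K$ and $l\in\Lc$ we put
\[
k^*=J_\psi k,\qquad l^*=J_\varphi l,
\]
and we write $k\perp l$ if $P(k+l)=k$. The roles of $\K$ and $\Lc$ can be exchanged in every statement.

\begin{proposition}\label{basic}
\begin{enumerate}[(i)]
\item $\K$ and $\Lc$ are cones, $J_\varphi\Lc=\K^\circ$ and $J_\psi\K=\Lc^\circ$.
\item $k\perp l\iff\ip{l^*}{k}=0\iff\ip{k^*}{l}=0$.
\item The faces of $\K$ are the sets $\K_l=\{k\in\K:k\perp l\}$, $l\in\Lc$. Their images $J_\psi\K_l=\Lc^\circ\cap l^\perp$ are the faces of $\Lc^\circ$.
\item $\K$ is proper if and only if $\Lc$ is proper.
\end{enumerate}
\end{proposition}

\begin{proof}
Since $I-P$ and $I-R$ are retractions, the theorem of \cite{NN} quoted in the introduction, applied to $\varphi^2$ and $\psi^2$, shows that $\K$ and $\Lc$ are cones. By \eqref{opt}, $\Lc=P^{-1}(0)=J_\varphi^{-1}\K^\circ$, and similarly for $\K$. Item (ii) is \eqref{opt} applied to $P$ and to $R$, and (iii) follows. For (iv), note that the duality mappings preserve interior points, and that a cone is pointed exactly when its polar has interior points.
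\end{proof}

The Hessian of a norm at a point is an inner product. Such tangent inner products are a known tool for linear contractive projections; see \cite{Arhancet}. Here they describe the pair on each proper face.

\begin{proposition}\label{hess}
Let $F$ be a proper face of the proper cone $\K$. There is a symmetric positive definite matrix $G$ with $GF\subseteq\Lc^\circ$ and $Gk\parallel k^*$ for all exposed vectors $k$ of $\K$ lying in $F$.
\end{proposition}

\begin{proof}
Write $F=\K_l$ with $l\ne0$, and put $G=DJ_\varphi(l)$. Let $k\in F$ and $l'\in\Lc$. The function $t\mapsto\ip{J_\varphi(l+tl')}{k}$ is nonpositive for $t\ge0$ and vanishes at $0$. If $k\perp l'$, then $\ip{k^*}{l+tl'}=0$, so the function vanishes for all $t\ge 0$. Differentiating at $0$ gives $\ip{Gk}{l'}\le0$, with equality if $k\perp l'$. If $k$ is exposed, choose $l'$ with $\K_{l'}=\R_+k$. Then $0\ne Gk\in\Lc^\circ\cap l'^\perp=\R_+k^*$.
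\end{proof}

Call a set $S\subseteq\K\setminus\{0\}$ \emph{balanced} if there are weights $c(k)>0$ such that
\[
c(k)\ip{k^*}{k'}=c(k')\ip{k'^*}{k},\qquad\forall k,k'\in S.
\]
By Proposition~\ref{hess}, the exposed vectors in a proper face form a balanced set.

We shall use Kolmogorov's cycle criterion. Suppose that all pairs in $S$ are balanced, and join $k$ to $k'$ when $\ip{k^*}{k'}\ne0$. Then $S$ is balanced exactly when the ratios $\ip{k^*}{k'}/\ip{k'^*}{k}$ have product $1$ around every cycle, as one sees by defining the weights along paths. In particular, a set is balanced if all its finite subsets are.

\begin{proposition}\label{crit}
Let $\K$ be proper. The pair is Euclidean if the set of exposed vectors of $\K$ is balanced or, equivalently, if there is a symmetric matrix $T$ with $Tk\parallel k^*$ for all exposed $k$.
\end{proposition}

\begin{proof}
Such a matrix obviously provides weights. Conversely, given weights, a relation $\sum t_ik_i=0$ among exposed vectors makes $\sum t_ic(k_i)k_i^*$ orthogonal to all exposed vectors, and hence zero. Thus $Tk=c(k)k^*$ defines a symmetric matrix.

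The matrix $T$ carries the exposed rays of $\K$ onto those of $\Lc^\circ$. Hence it is invertible and $T\K=\Lc^\circ$. Taking polars gives $T\Lc=\K^\circ$. By continuity, $Tk\parallel k^*$ for every extreme vector $k$. Writing any $k\in\K$ as a sum of extreme vectors and using Proposition~\ref{basic}(ii), we obtain
\[
k\perp l\iff\ip{Tk}{l}=0,\qquad\forall k\in\K,\ l\in\Lc .
\]

It remains to show that $q(x)=\ip{Tx}{x}$ is positive definite. Take $p\in-\intr\K^\circ$. Let $k_0$ minimize $q$ on $\{k\in\K:\ip pk=1\}$, and put $\mu=q(k_0)$. The first-order condition reads $\mu p-Tk_0\in\K^\circ\cap k_0^\perp$. Hence $l_0=\mu T^{-1}p-k_0$ belongs to $\Lc$ and $k_0\perp l_0$, that is, $P(\mu T^{-1}p)=k_0\ne0$. If $\mu\le0$, then $\mu T^{-1}p\in\Lc=P^{-1}(0)$, a contradiction. So $q>0$ on $\K\setminus\{0\}$, and likewise on $\Lc\setminus\{0\}$. Finally, $q(x)=q(Px)+q(Rx)$.
\end{proof}

\begin{remark}
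The homogeneity of $\varphi$ and $\psi$ is not a real restriction. Suppose that \eqref{sum} holds for two functions as in \cite{NN}, with bounded sublevel sets and with nonzero gradients away from $0$. Proposition~\ref{basic}(ii) then holds with these gradients. Its second condition is unchanged when $k$ is scaled, and its third when $l$ is scaled. Hence $\varphi$ and $\psi$ can be replaced by the gauges of sublevel sets without changing $P$ and $R$. To apply rigidity, it is enough that each function have one smooth positively curved level set.
\end{remark}

\section{The rigidity of Moreau pairs}

\subsection{Most cones}

Consider the compact manifold $\Fl$ of orthonormal pairs $(x,\xi)$ in $\R^n$, and put $N(\K)=\Fl\cap(\K\times\K^\circ)$. This set depends continuously on the proper cone $\K$. Indeed, if $\K_j\to\K$, then limits of points of $N(\K_j)$ lie in $N(\K)$. Conversely, $(k,\nu)\in N(\K)$ is the limit of the normalized Euclidean projections of $k+\nu$ onto $\K_j$ and $\K_j^\circ$.

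A smooth function is \emph{flat} at a point if it vanishes there with all its derivatives. Call $\K$ \emph{determining} if every $C^\infty$ function on $\Fl$ which vanishes on $N(\K)$ is flat at every point of $N(\K)$.

\begin{proposition}\label{baire}
If $n\ge3$, then most proper cones in $\R^n$ are determining.
\end{proposition}

\begin{proof}
Fix a Riemannian metric on $\Fl$. For $r\ge1$, let $B_r$ be the set of $C^{2r}$ functions whose covariant derivatives of orders $0,\dots,2r$ are bounded by $1$ and are $1$-Lipschitz. It is compact in $C^{2r}$. Let $\mathcal A_{r,m}$ be the set of proper cones $\K$ for which some $f\in B_r$ vanishes on $N(\K)$ and has, at some point of $N(\K)$, a derivative of order at most $r$ and norm at least $1/m$. These sets are closed, and every cone which is not determining lies in one of them. It suffices to approximate each round cone $\K_0$ by cones outside $\mathcal A_{r,m}$.

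Call $S\subseteq\Fl$ \emph{compatible} if $\ip{k}{\nu'}<0$ for any two distinct elements $(k,\nu),(k',\nu')$ of $S$. Let $Z$ be a finite subset of $N(\K_0)$. It is compatible, since $\K_0$ is round. For $z=(k,\nu)\in Z$, choose orthonormal coordinates in $\R\times\R^{n-2}\times\R$ with $k=(1,0,0)$ and $\nu=(0,0,-1)$. Normalizing the vectors
\[
x=(1,y,h),\qquad\xi=(h-\ip py,\,p,\,-1)
\]
gives a chart $(y,p,h)$ of $\Fl$ centred at $z$. The point $(y,p,h)$ forms a compatible pair with $z$ if it lies in
\[
\Omega=\{(y,p,h):0<h<\ip py\}.
\]
This open set is nonempty because $n\ge3$. For $\omega=(y,p,h)\in\Omega$, the curve $\gamma_{z,\omega}(t)=(ty,tp,t^2h)$ stays in $\Omega$ for $t>0$ and tends to $z$ as $t\to0$. Consequently, a finite compatible set containing $z$ remains compatible when we add $\gamma_{z,\omega}(t)$, provided that $t>0$ is small enough.

Fix a countable dense set $\Omega'\subseteq\Omega$. Adding one point at a time, we obtain a compatible set $S\supseteq Z$ which contains, for all $z\in Z$ and $\omega\in\Omega'$, points $\gamma_{z,\omega}(t)$ with arbitrarily small $t>0$. Let $\K$ be the closed convex cone generated by the first components of $S$. Then $S\subseteq N(\K)$, and
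\[
\cone\{k:(k,\nu)\in Z\}\subseteq\K\subseteq\{\nu:(k,\nu)\in Z\}^\circ .
\]
Thus, if $Z$ is sufficiently dense in $N(\K_0)$, then $\K$ is proper and as close to $\K_0$ as we wish, and every point of $N(\K)$ is at distance less than $1/m$ from $Z$.

Let $f\in B_r$ vanish on $N(\K)$, and let $z\in Z$ and $\omega\in\Omega'$. The zeros of $f\circ\gamma_{z,\omega}$ accumulate at $0$, so its Taylor coefficients of orders $j\le2r$ vanish. Give $y$ and $p$ weight one, and $h$ weight two. The $j$th coefficient is the value at $\omega$ of the part of weight $j$ of the Taylor polynomial of $f$ at $z$. As $\Omega'$ is dense in an open set, these parts are zero. Monomials of degree at most $r$ have weight at most $2r$. Hence all derivatives of $f$ of order at most $r$ vanish on $Z$, and so have norm less than $1/m$ on $N(\K)$. Therefore $\K\notin\mathcal A_{r,m}$.
\end{proof}

We can now prove the main result.

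\begin{theorem}\label{main}
Let $n\ge3$. Most proper cones $\K\subseteq\R^n$, and in particular all determining ones, have the following property. If $P_\K^\varphi+P_\Lc^\psi=I$ for some Minkowski norms $\varphi,\psi$ and some closed convex set $\Lc$, then this pair is Euclidean. Moreover, $\psi$ has contact of infinite order with a Euclidean norm along $\partial\K\setminus\{0\}$, and so has $\varphi^\circ$ along $\partial\K^\circ\setminus\{0\}$.
\end{theorem}

\begin{proof}
Let $\K$ be determining. On the manifold of orthogonal pairs of nonzero vectors consider
\[
f(x,\xi)=\ip{J_\psi x}{J_{\varphi^\circ}\xi}.
\]
This function is positively homogeneous in each variable. By Proposition~\ref{basic}(i) and (ii) it vanishes on $N(\K)$, and so it is flat there.

Fix $(k,\nu)\in N(\K)$. Let $H$ be the Hessian of $\psi^2/2$ at $k$, and let $C$ be its third derivative at $k$. We claim that $C=0$. The Hessian is homogeneous of degree zero, so $C(k,\cdot,\cdot)=0$. It therefore suffices to show that $C(u,u,u)=0$ on $V=(Hk)^\perp$.

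The vector $H^{-1}\nu$ lies in $V$. Let $w_0$ be its $H$-normalization, and let $u_0\in V$ be any $H$-unit vector which is $H$-orthogonal to $w_0$. Such vectors exist since $n\ge3$. Put
\[
w(\theta)=w_0\cos\theta+u_0\sin\theta,\qquad b(\theta)=J_{\varphi^\circ}(Hw(\theta)).
\]
Let $u(\theta)$ be any smooth curve in $\R^n$ which is $H$-orthogonal to $w(\theta)$. Then $k+su(\theta)$ is orthogonal to $Hw(\theta)$, and the function $f(k+su(\theta),Hw(\theta))$ is flat at $s=\theta=0$. Differentiating once and twice in $s$, we see that
\begin{equation}\label{flat}
\ip{Hu(\theta)}{b(\theta)}\qquad\text{and}\qquad C(u(\theta),u(\theta),b(\theta))
\end{equation}
are flat at $\theta=0$. Let $u$ run through a smooth frame of the $H$-orthogonal complement of $w$. The first expression then shows that $b=\beta w$ up to a flat term, where $\beta$ is a smooth scalar function. We have $\beta(0)\ne0$ because $b(0)\ne0$.

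Now take $u=w'$. By the second expression in \eqref{flat}, $C(u,u,w)$ is flat at $0$. It is a trigonometric polynomial, and so it vanishes identically. Since $u'=-w$, the function $C(u,u,u)$ is constant. It changes sign under $\theta\mapsto\theta+\pi$, and hence it is zero. Thus the cubic form vanishes on $\spn\{w_0,u_0\}$. These planes cover $V$, which proves the claim.

Any two points of $\partial\K\setminus\{0\}$ can be joined by a Lipschitz path within this set. By the claim, the Hessian of $\psi^2/2$ has a constant value $T$ there. Hence $k^*=Tk$ on $\partial\K$, and the pair is Euclidean by Proposition~\ref{crit}. The function $(x,\xi)\mapsto\psi(x)^2-\ip{Tx}{x}$ vanishes on $N(\K)$, so it is flat there. This gives the assertion about $\psi$. Exchanging the two variables of $f$ gives the assertion about $\varphi^\circ$.
\end{proof}

\begin{corollary}[\bf One cone characterizes inner products]\label{analytic}
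Let $n\ge3$, let $\K$ be a determining cone, and let $\varphi$ be a Minkowski norm which is real analytic away from $0$. Then $I-P_\K^\varphi$ is the projection onto a closed convex set with respect to some Minkowski norm if and only if $\varphi$ is Euclidean.
\end{corollary}

\begin{proof}
The sufficiency is Moreau's theorem. For the necessity, $\varphi^\circ$ is analytic by the inverse function theorem, and hence Euclidean by Theorem~\ref{main}.
\end{proof}

No proper cone in the plane has the property of Corollary~\ref{analytic}, since each is a linear image of $\R^2_+$ and Example~\ref{lattice} applies.

\subsection{Cones with many faces}

For the familiar cones the norm cannot in general be recovered, as Example~\ref{lattice} shows. We recover the inner product instead by fitting together the matrices of Proposition~\ref{hess}. Call a cone of dimension at least two \emph{curved} if its exposed vectors are not covered by finitely many proper subspaces of its span.

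We use the following facts on symmetric cones, that is, cones of squares of Euclidean Jordan algebras \cite{FK}. Every symmetric cone is a direct sum of irreducible ones. Those of rank one are rays, and those of rank two are the Lorentz cones of dimension at least three. The exposed rays are generated by the primitive idempotents. In an irreducible cone of rank at least two these form a connected analytic manifold, so the cone is curved, and any two of them lie in an irreducible face of rank two.

Finally, every exposed vector of the polar is orthogonal to some exposed vector of each face of rank two. Indeed, let $e$ be a primitive idempotent, $p$ an idempotent of rank two, and $U$ the quadratic representation. The orthogonal projection of $e$ onto the span of the face of $p$ is $U_pe$. It has rank at most one, because $U_p$ is a limit of automorphisms of the cone.

\begin{theorem}\label{faces}
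A proper cone $\K\subseteq\R^n$ is rigid in each of the following cases:
\begin{enumerate}[(a)]
\item $\K$ is generated by a basis, and $n\ge4$;
\item $\K$ is a cone over a simple or a simplicial polytope, and $n\ge5$;
\item $\K=\K_1\oplus\K_2$, where $\K_1$ is curved and $\K_2\ne\{0\}$;
\item $\K$ is an irreducible symmetric cone of rank at least three;
\item one of $\K$ and $\K^\circ$ is curved, and any three of its exposed vectors lie in a proper face.
\end{enumerate}
\end{theorem}

\begin{proof}
In each case we verify the hypothesis of Proposition~\ref{crit} for $\K$ or for $\Lc$.

\medskip\noindent\textbf{Case (a).}
Rigidity is invariant under linear isomorphisms, so let $\K=\R^n_+$. Put $a_{ij}=\ip{e_i^*}{e_j}$. The matrix $A=(a_{ij})$ is invertible, since the $e_i^*$ generate $\Lc^\circ$. The cone $\Lc$ is generated by the vectors $l_j=-A^{-1}e_j$, and $l_j^*\parallel-e_j$ by Proposition~\ref{basic}(ii). Thus $(\ip{l_i^*}{l_j})$ is $A^{-1}$ up to positive row factors. Call a matrix balanced if positive row factors make it symmetric. This property passes to the inverse. By Proposition~\ref{hess} for $\K$ and $\Lc$, all proper principal submatrices of $A$ and of $A^{-1}$ are balanced.

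Suppose that $A$ is not balanced. A shortest cycle violating the cycle criterion has no chord, and it uses all $n$ indices. After renumbering, the nonzero off-diagonal entries are those with $i-j\equiv\pm1\pmod n$. The Schur complement of $a_{nn}$ is the inverse of a proper principal submatrix of $A^{-1}$, so it is balanced. Since $n\ge4$, its graph is the cycle $1,\dots,n-1$, closed by the new entries
\[
-a_{n-1,n}a_{n1}/a_{nn}\qquad\text{and}\qquad-a_{1n}a_{n,n-1}/a_{nn}.
\]
This cycle has the same product of ratios as the original one, a contradiction.

\medskip\noindent\textbf{Case (b).}
By Proposition~\ref{basic}, $\Lc$ is polyhedral and has the face lattice of $\K^\circ$. Exchanging the cones if necessary, we may assume that $\K$ is the cone over a simple polytope $Q$ of dimension $d=n-1\ge4$. By (a), we may assume that $Q$ is not a simplex.

Call a polytope \emph{large} if it is not a simplex. By Balinski's theorem \cite{Ziegler}, the graph of an $m$-polytope is $m$-connected. This has two consequences for a large simple $m$-polytope.
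\begin{enumerate}[(1)]
\item Every edge lies in a large $2$-face. Otherwise its endpoints have the same $m-1$ further neighbours, and these separate the edge from the remaining vertices.
\item If $m\ge3$, no two facets which are simplices meet. Otherwise they share a ridge, and their two vertices outside it separate it from the remaining vertices.
\end{enumerate}

For each facet $F$ of $Q$ take $G_F$ from Proposition~\ref{hess}, and write $G_Fv=c_F(v)v^*$ at the vertices of $F$. For an edge $vw$ put
\[
\rho(v,w)=c_F(v)/c_F(w),
\]
where $F$ is any facet containing a large $2$-face through $vw$. This does not depend on the choices. If $F$ and $F'$ contain the same large $2$-face, then $G_F^{-1}G_{F'}$ has four eigenvectors in general position in the three-dimensional span of that face, and so it is scalar there. Two different $2$-faces through $vw$ lie in a common $3$-face, and hence in a common facet.

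By (1), the formula for $\rho$ holds on all edges of any large facet $F$. Every $2$-face lies in $d-2\ge2$ facets, one of which is large by (2). So $\rho$ has product $1$ around every $2$-face. The $2$-skeleton of $Q$ is simply connected. Hence $\rho(v,w)=c(v)/c(w)$ for a positive function $c$ on the vertices.

On the vertices of each facet $F$, the mapping $v\mapsto c(v)v^*$ is the restriction of a linear mapping. This is a multiple of $G_F$ if $F$ is large, and there is nothing to prove if $F$ is a simplex. A vertex $v$ and its $d$ neighbours form a basis of $\R^n$. Let $T_v$ be the matrix which agrees with our mapping on this basis. Then it agrees with it on all vertices of the facets through $v$. Adjacent vertices lie in two common facets, which together span $\R^n$. Thus $T=T_v$ is independent of $v$.

By (2), at least three facets through $v$ are large. Their defining linear forms $\alpha_1,\alpha_2,\alpha_3$ are independent. The skew form $\omega(x,y)=\ip{Tx}{y}-\ip{Ty}{x}$ vanishes on each $\ker\alpha_i$, that is, $\omega\wedge\alpha_i=0$. If $\omega\ne0$, then $\omega=\alpha_1\wedge\beta$ and $\alpha_2,\alpha_3\in\spn\{\alpha_1,\beta\}$, which is impossible. Hence $T$ is symmetric.

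\medskip\noindent\textbf{Case (c).}
Put $X_1=\spn\K_1$. Two injective linear mappings on $X_1$ which are proportional at each exposed vector of $\K_1$ are proportional, because $\K_1$ is curved and an operator has finitely many eigenspaces. Let $T_1$ be the matrix of Proposition~\ref{hess} for the face $\K_1$. We claim that for each exposed $y\in\K_2$ there is $\sigma(y)>0$ with
\begin{equation}\label{sigma}
\ip{T_1x}{y}=\sigma(y)\ip{y^*}{x},\qquad\forall x\in X_1 .
\end{equation}

If $\dim\K_2\ge2$, then $\K_1+\R_+y$ is a proper face. Its matrix can be scaled to agree with $T_1$ on $X_1$, and its symmetry gives \eqref{sigma}.

Now let $\K_2=\R_+y$, and put $H=DJ_\psi(y)$, so that $Hy=y^*$. For exposed $k\in\K_1$, the cone generated by $k$ and $y$ is a proper face, so $\{k,y\}$ is balanced. This proves \eqref{sigma} if $y^*$ vanishes on $X_1$. Suppose that it does not. The mapping $J_\psi$ takes this face onto a two-dimensional face of $\Lc^\circ$, whence $Hk\in\spn\{k^*,y^*\}$. Modulo $y^*$, both $H$ and $T_1$ are injective on $X_1$; for $T_1$ this holds because $T_1X_1+\R y^*$ contains $\Lc^\circ$. Hence
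\[
Hx=\lambda T_1x+m(x)y^*,\qquad\forall x\in X_1,
\]
with $\lambda\ne0$ and $m$ linear. By the symmetry of $H$ and $T_1$, the form $m$ is a multiple of $\ip{y^*}{\cdot}$. The identity $\ip{Hx}{y}=\ip{y^*}{x}$ now gives \eqref{sigma}. The factor is positive since the pairs $\{k,y\}$ are balanced.

Let $S$ be a finite set of exposed vectors of $\K_2$, and let $S'$ consist of those $y\in S$ for which $y^*$ does not vanish on $X_1$. Choose an exposed $k\in\K_1$ with $\ip{y^*}{k}\ne0$ for all $y\in S'$. Let $G$ be the matrix of the proper face $\R_+k+\K_2$, scaled so that $Gk=T_1k$. By \eqref{sigma}, $Gy=\sigma(y)y^*$ for $y\in S'$. Therefore the weights given by $T_1$ and $G$ balance $S$ together with all exposed vectors of $\K_1$.

\medskip\noindent\textbf{Case (d).}
Let $S$ be a finite set of exposed vectors of $\K$. Since $\K^\circ$ is curved, there is an exposed $l\in\Lc$ with $\ip{l^*}{k}\ne0$ for all $k\in S$. Put
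\[
c(k)=\ip{l^*}{k}/\ip{k^*}{l}>0,\qquad k\in S.
\]
Given $k,k'\in S$, take a Lorentz face $F$ of rank two containing them. It is a proper face; let $G$ be its matrix. There is an exposed $k_0\in F$ with $\ip{l^*}{k_0}=0$. The forms $\ip{l^*}{\cdot}$ and $\ip{G\,\cdot}{l}$ are nonpositive on $F$, zero at $k_0$, and nonzero at $k$. A Lorentz cone has only one supporting hyperplane at $k_0$. Thus, after scaling $G$, the two forms agree on $F$. Then $Gk=c(k)k^*$ and $Gk'=c(k')k'^*$. As $G$ is symmetric, the weights $c$ balance $S$.

\medskip\noindent\textbf{Case (e).}
Suppose that the hypothesis holds for $\K$. All triples of exposed vectors are balanced. Given a finite set $S$ of exposed vectors, choose an exposed $v$ with $\ip{k^*}{v}\ne0$ for all $k\in S$. The weights $\ip{v^*}{k}/\ip{k^*}{v}$ then balance $S$. If the hypothesis holds for $\K^\circ=J_\varphi\Lc$, argue in the same way in $\Lc$, choosing $v$ with $\ip{v^*}{l}\ne0$ for all $l\in S$.
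\end{proof}

Case (e) includes the completely positive and the copositive matrices of order at least four, since three matrices $v_iv_i^\top$ are orthogonal to a common nonzero $ww^\top$.

\section{Moreau pairs which are not Euclidean}

\subsection{Round cones}

The ranges of a Moreau pair satisfy $\K\cap\Lc=\{0\}$ and $\K+\Lc=\R^n$. For round cones nothing more is required. The retractions in the next proof are the transversal retractions of N\'emeth \cite{Nemeth20}. What we add is a norm for which both are metric projections.

\begin{theorem}\label{round}
Let $n\ge3$, and let $\K,\Lc$ be round cones with $\K\cap\Lc=\{0\}$ and $\K+\Lc=\R^n$. Then $P_\K^\varphi+P_\Lc^\varphi=I$ for some Minkowski norm $\varphi$.
\end{theorem}

\begin{proof}
Decomposing a point of $-\intr\K$ shows that $\intr\K$ meets $-\Lc$, and hence $-\intr\Lc$. Take an axis through such a point, and a hyperplane which separates the cones and meets them only at $0$. In the resulting coordinates $(t,y)$ we have $\K=\{u\le0\}$ and $\Lc=\{v\le0\}$, where
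\[
u=g_1(y)-t,\qquad v=g_2(y)+t,
\]
and $g_1,g_2$ are Minkowski norms on $\R^{n-1}$. On $Z=\{u\ge0,\ v\ge0\}\setminus\{0\}$ we have $y\ne0$. There the function $f=u^2+v^2$ has the positive definite Hessian $2(du^2+dv^2+uD^2g_1+vD^2g_2)$.

We extend $f$ from a neighbourhood of $Z$. For small $\delta>0$, the functions $u_1=u-\delta v$ and $v_1=v-\delta u$ are convex. Write $f=q(u_1,v_1)$ with $q$ a positive definite quadratic form. The partial derivatives of $q$ are positive multiples of $u+\delta v$ and $v+\delta u$, so they are positive on $Z$. Hence the convex function
\[
f_1=\min\{q(a,b):a\ge u_1,\ b\ge v_1\}
\]
equals $f$, and has positive definite Hessian, on an open cone $U\supseteq Z$.

Let $0\le\chi\le1$ be smooth away from $0$, homogeneous of degree zero, equal to $0$ near $Z$ and equal to $1$ near the complement of $U$. For small $\varepsilon>0$, the function $f_2=f_1+\varepsilon\chi\|x\|^2$ is strongly convex. Let $f_3(x)$ be the average of $f_2(Ax)$ over a smooth probability density of matrices $A$ concentrated near $I$. It is strongly convex, homogeneous of degree two and smooth away from $0$. It approximates $f_2$ in $C^2$ on compact subsets of $U$. So $\varphi^2=(1-\chi)f_2+\chi f_3$ defines a Minkowski norm with $\varphi^2=f$ near $Z$.

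For $k=(g_1(y),y)$ and $l=(-g_2(y),y)$ with $y\ne0$, we have
\[
J_\varphi l\parallel(-1,\nabla g_1(y))\in\K^\circ\cap k^\perp,\qquad
J_\varphi k\parallel(1,\nabla g_2(y))\in\Lc^\circ\cap l^\perp .
\]
Every point of $Z$ is a convex combination of such vectors $k$ and $l$, so the required identity holds on $Z$ by \eqref{opt}. The homeomorphism $J_\varphi$ maps $\partial\Lc$ onto $\partial\K^\circ$, and it maps $\K\setminus\{0\}$ outside $\K^\circ$. Hence $J_\varphi\Lc=\K^\circ$, and similarly $J_\varphi\K=\Lc^\circ$. This gives the identity on $\K\cup\Lc$.
\end{proof}

\subsection{Polyhedral cones}

For small deformations of polyhedral cones, Proposition~\ref{hess} has a converse.

\begin{proposition}\label{deform}
Let $\K_s$, for $s$ near $0$, be proper polyhedral cones with the same face lattice and with continuously varying generators. Put $\K=\K_0$, and let $E_s$ be the face of $\K_s$ corresponding to the face $E$ of $\K$. Suppose that for each extreme ray or facet $F$ of $\K$ there is a continuous family of symmetric matrices $T_F(s)$ with $T_F(0)=I$ and
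\[
T_F(s)\spn E=\spn E_s\qquad\text{whenever }E\subseteq F\text{ or }F\subseteq E.
\]
Then, for small $s$, there is a Minkowski norm $\varphi$ with $P_\K^\varphi+P_{\K_s^\circ}^\varphi=I$. This pair is Euclidean only if a single symmetric matrix maps each extreme ray $E$ of $\K$ onto $E_s$.
\end{proposition}

\begin{proof}
Put $\Lc=\K_s^\circ$ and $E'=\Lc\cap E_s^\perp$. For small $s$, let $\pi_E$ be the projection onto $\spn E$ along $\spn E'$. Call a smooth function on $\R^n\setminus\{0\}$ \emph{admissible} if, for every face $E$, its gradient is orthogonal to $E'$ on $E$ and orthogonal to $E$ on $E'$.

Let $x_0\ne0$ lie in the relative interior of a proper face $F$. Let $q$ be the quadratic form of the matrix attached to a ray of $F$. It makes $E$ and $E'$ orthogonal for all $E\supseteq F$. Put
\[
\chi(x)=\alpha\Big(\frac{\pi_Fx}{\|\pi_Fx\|}\Big)\,
\beta\Big(\frac{q(x-\pi_Fx)}{\|\pi_Fx\|^2}\Big),
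\]
where $\alpha$ and $\beta$ are nonnegative bump functions at $x_0/\|x_0\|$ and at $0$. Choose them so narrow that the support of $\chi$ misses $\Lc$ and all faces not containing $F$. If $x\in E\supseteq F$ and $l\in E'$, then $\pi_Fl=0$ and $x-\pi_Fx\in\spn E$. Hence $\chi$ and $\chi q$ are admissible. At points of $\partial\Lc$ use the same construction with $I-\pi_F$ and a facet containing $F$. At all other points use a homogeneous bump of degree zero supported away from both boundaries, with $q=\|x\|^2$.

Select finitely many of these bumps with positive sum at $s=0$. All the above properties persist for small $s$. The function $\varphi^2=\sum\chi_iq_i/\sum\chi_i$ is admissible, and on the unit sphere it tends to $\|x\|^2$ in $C^2$ as $s\to0$. So $\varphi$ is a Minkowski norm for small $s$.

Let $F$ be a facet and let $l$ generate $F'$. The function $\ip{J_\varphi\,\cdot}{l}$ vanishes on $F$. As $DJ_\varphi$ is close to $I$, it decreases strictly along each generator of $\K$ outside $F$. Hence it is negative on $\K\setminus F$. It follows that $J_\varphi$ maps the relative interior of each $E$ into that of $E_s$. In the same way it maps the relative interior of $E'$ into that of $\K^\circ\cap E^\perp$. Being a homeomorphism of $\R^n$, it therefore maps $\Lc$ onto $\K^\circ$ and $E'$ onto $\K^\circ\cap E^\perp$.

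Now let $k=P_\K^\varphi x$ lie in the relative interior of $E$. By \eqref{opt}, $l=x-k\in E'$. Since $J_\varphi k\in E_s\subseteq\Lc^\circ\cap l^\perp$, we get $l=P_\Lc^\varphi x$. Finally, if the pair is Euclidean for $\ip{T\cdot}{\cdot}$, then $TE\subseteq\Lc^\circ\cap E'^\perp=E_s$.
\end{proof}

\begin{example}\label{three}
\emph{The orthant $\R^3_+$ is not rigid.} Take a linear image $\cone\{k_1,k_2,k_3\}$ in which no two generators and no two facet normals are orthogonal. Put $k_1(s)=k_1+s\nu$, where $\nu\ne0$ is orthogonal to $k_1$ and $k_3$, and keep $k_2,k_3$ fixed. For a facet $\cone\{k_i,k_j\}$, the assignment
\[
k_i\mapsto k_i(s),\qquad k_j\mapsto\frac{\ip{k_i(s)}{k_j}}{\ip{k_j(s)}{k_i}}\,k_j(s)
\]
is symmetric on its span and extends to the required family. For a ray, apply this construction to the normals of its two facets and take the inverse. For $s\ne0$, the matrix $(\ip{k_i(s)}{k_j})$ violates the cycle criterion, so no single symmetric matrix exists.
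\end{example}

\begin{example}\label{cube}
\emph{The cone over the three-dimensional cube is not rigid}, so Theorem~\ref{faces}(b) fails for $n=4$. With $\lambda=1+s$, let
\[
\K_s=\{x\in\R^4:\ x_1,x_2\ge0,\ \ -x_2\le x_3\le x_1,\ \ -x_2\le x_4\le\lambda x_1\}.
\]
The cone $\K_0$ is a linear image of the cone over the cube. Its generators are $e_1+\sum_{i\in A}e_i$ and $e_2-\sum_{i\in A}e_i$, where $A\subseteq\{3,4\}$. We attach the following matrices.
\begin{itemize}
\item The facets $x_2=0$ and $x_4=x_1$, and the rays of the latter, receive $\operatorname{diag}(1,1,1,\lambda)$.
\item The facets $x_1=0$ and $x_4=-x_2$, and the rays of the latter, receive $I$.
\item The facets $x_3=x_1$ and $x_3=-x_2$ receive the matrix which divides $u$ by $\lambda$ and fixes $u^\perp$, with $u=e_1+e_3$ and $u=e_1$, respectively.
\end{itemize}
A matrix taking every ray to its counterpart is scalar on the two quadrilateral facets $x_1=0$ and $x_4=-x_2$. It is therefore scalar on $\R^4$, which is impossible for $s\ne0$.
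\end{example}

\begin{corollary}
A symmetric cone of dimension at least three is rigid if and only if it is linearly isomorphic neither to a Lorentz cone nor to $\R^3_+$.
\end{corollary}

\begin{proof}
The sufficiency follows from Theorem~\ref{faces}(a), (c) and (d). The orthant is Example~\ref{three}. For a Lorentz cone $\K$, apply Theorem~\ref{round} to a round cone $\Lc$ close to $-\K$ whose cross-sections are not ellipsoids.
\end{proof}

\section{Final Remarks}

For a rigid cone and Minkowski norms, the question of \cite{NN} has a definite answer: $I-P_\K^\varphi$ is a metric projection onto a closed convex set exactly when $P_\K^\varphi$ is already the projection for some inner product. In particular, a rigid cone $\K$ can be paired with $-\K$ only if it is self-dual for some inner product, whereas every round cone can be so paired.

Theorem~\ref{faces} uses only two continuous derivatives of the norms, and a Lipschitz gradient would not be enough. Indeed, let $\varphi,\K,\Lc$ come from Example~\ref{three}. The function $\varphi(x)^2+\|y\|^2$ on $\R^3\times\R^{n-3}$ is strongly convex and has a Lipschitz gradient. Its projections onto $\K\times\R_+^{n-3}$ and $\Lc\times(-\R_+^{n-3})$ add up to the identity. They are not Euclidean, although the first cone is generated by a basis.

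We have not determined all rigid cones. It would be interesting to describe the polyhedral cones which are not rigid, and to know whether most cones remain rigid when the norms are only of class $C^2$.

\end{document}
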